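\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{cite}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\Modd}{M_{\mathrm{odd}}}

\begin{document}
\title{Tight Bounds on Extra Seats for Envy-Free\\School Redistricting Between Two Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extra Seats for Envy-Free School Redistricting}
\institute{}
\maketitle

\begin{abstract}
We study how many extra seats envy-free school redistricting between two groups requires.
Shibatani and Yamaguchi (2026) showed that, when all students value the schools identically, envy can be eliminated by changing the initial enrollment of each school by at most one.
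Their algorithm may add $m/2$ seats in total, where $m$ is the number of schools.
We determine the worst-case number of extra seats in their model exactly, and we allow each student to have individual values.
For integer values in $\{0,\dots,V\}$, it is $\min\{\lfloor m/2\rfloor,F(V)\}$, where $F(V)=(1+o(1))\log_2V$ is the largest size of a subset of $\{1,\dots,V\}$ with distinct subset sums.
For values in $[0,1]$, envy at most $\eps$ is achieved with $(1+o(1))\log_2(1/\eps)$ extra seats as $\eps\to0$.
In contrast, for common values in $[0,1]$ and two groups that can exchange their initial seats, bringing the two utilities within $\eps<1/2$ of each other takes $(1/2-\eps)m+O(1)$ extra seats in the worst case.
\end{abstract}

\section{Introduction}

\subsection{Background}

In school redistricting, every student must be given a seat at a school within commuting distance, and the resulting plan should be fair to demographic groups.
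Procaccia, Robinson, and Tucker-Foltz \cite{PRT} formulated this task as a fair division problem in which a few extra seats may be added.
For $g$ groups, they obtained almost proportional allocations with $O(g\log g)$ extra seats, and they showed that no comparable guarantee holds for envy-freeness once $g\ge3$.

Shibatani and Yamaguchi \cite{SY} then treated envy-freeness for two groups, with capacities given by an initial allocation.
They proved that envy can be removed completely if the enrollment of every school may change by one; such an allocation is called \emph{1-relaxed envy-free}.
Unlike the guarantees of \cite{PRT}, this one has no additive error in the utilities.
However, it may change the enrollment of all $m$ schools, and thus use $m/2$ extra seats.

This leads to the following question.
How many of these seats are really needed, and how much envy remains if fewer are available?

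\subsection{Our contribution}

We answer the question for two groups in the model of \cite{SY}, extended so that students may value the schools differently.
Let $S$ be the set of values that may occur, and let $\eps\ge0$ be the amount of envy tolerated, assumed smaller than the range of $S$.
We show that the worst-case number of extra seats is exactly the minimum of $\lfloor m/2\rfloor$ and an arithmetic parameter of $S$ and $\eps$ (Theorem~\ref{thm:envy}).
The upper bound holds for individual values, a direction left open in \cite{SY}, and the lower bound already holds for common values.

For integer values and $\eps=0$, the parameter is the extremal function of Erd\H{o}s's distinct subset sums problem.
For example, if schools are rated from $1$ to $10$, then four extra seats suffice for exact envy-freeness in a district of any size, and three do not always suffice.
For values in $[0,1]$, the worst-case envy decreases exponentially in the number of extra seats (Corollary~\ref{cor:values}).
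The proof rests on a dichotomy: either a cut-and-choose procedure is compatible with the commuting constraints, or its failure yields an envy-free allocation with at most one extra seat.

Whenever the algorithm of \cite{SY} adds seats, it in fact makes the utilities of the two groups equal.
We show that this stronger goal is what costs linearly many seats.
Suppose that the values are common and lie in $[0,1]$, and that the groups can exchange their initial seats, which is the only case in which that algorithm adds seats.
Then a utility difference of at most $\eps<1/2$ can be reached with at most $(1/2-\eps)m+11$ extra seats, and for every even $m$, at least $(1/2-\eps)m$ may be necessary (Theorem~\ref{thm:equal}).

\subsection{Related work}

The closest work is \cite{SY}.
We take from it the definition of envy, the notion of a perfectly-swapped allocation, and the observations collected in Lemma~\ref{lem:basic}.
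Our use of trails is a variant of its procedure of moving students along paths.

Santhini, Munagala, Nasre, and Sankar \cite{SMNS} allow individual values, and round a fractional allocation with $O(g^2)$ extra seats so that no group loses utility.
This gives exact proportionality.
It does not give exact envy-freeness, since rounding may benefit one group more than another.
Cembrano, Moraga, and Verdugo \cite{CMV} give a rounding theorem with two-sided utility guarantees and apply it to a different notion of envy; their error terms are multiples of the largest value of a seat.
We are concerned with errors below the value of one seat, down to zero.
Outside school redistricting, the supply of items has been adjusted to obtain exact maximin shares \cite{BRS} and to resolve envy in a given allocation \cite{Bentert}.

Both \cite{PRT} and \cite{SMNS} limit the number of extra seats by applying a measure-splitting theorem along paths and cycles.
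We borrow this idea in Lemma~\ref{lem:window}, in the form of the Hobby--Rice theorem \cite{HR}.
The instances in Section~\ref{sec:lower} resemble the reduction from \textsc{Partition} in \cite{SMNS}.

Let $F(V)$ be the largest size of a subset of $\{1,\dots,V\}$ whose subset sums are all distinct.
Powers of two and the second-moment argument of Erd\H{o}s and Moser \cite{Erdos} give
\[
\lfloor\log_2V\rfloor+1\le F(V)\le\log_2V+\tfrac12\log_2\log_2V+O(1);
\]
see \cite{DFX} for the history and sharper constants.
Erd\H{o}s conjectured that $F(V)-\log_2V$ is bounded.
A recent counterexample, found by GPT-6 Astra and reported by Adamczewski and Bloom \cite[Appendix~B]{AB}, shows that it is unbounded.
Combined with our result, this means that $\log_2V+O(1)$ extra seats do not always suffice.
None of our proofs depends on that counterexample.

\section{Model and Results}

An instance consists of the following:
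\begin{itemize}
\item a set $N$ of $n$ \emph{students}, partitioned into two \emph{groups} $N_1$ and $N_2$;
\item a set $M$ of $m$ \emph{schools}, and for each student a set of \emph{accessible} schools;
\item a \emph{value} $v_{jk}\in\mathbb R$ for each student $j$ and each school $k$ accessible to $j$;
\item an \emph{initial allocation} $B$, which defines the \emph{capacities} $c_k=|B^{-1}(k)|$.
\end{itemize}
Here an \emph{allocation} is a map $A\colon N\to M$ that sends every student to an accessible school.
The values are \emph{common} if $v_{jk}=v_k$ does not depend on $j$; this is the setting of \cite{SY}.
In statements about running time, all numbers are rational.

The \emph{utility} of group $i$ is $u(i,A)\coloneqq\sum_{j\in N_i}v_{j,A(j)}$, and its \emph{seat vector} is $s_i(A)\coloneqq(|A^{-1}(k)\cap N_i|)_{k\in M}$.
The \emph{deviation} and the number of \emph{extra seats} of $A$ are
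\[
\dev(A)\coloneqq\max_{k\in M}\bigl||A^{-1}(k)|-c_k\bigr|,\qquad
\ext(A)\coloneqq\sum_{k\in M}\max\bigl\{0,|A^{-1}(k)|-c_k\bigr\}.
\]
If $\dev(A)\le1$, then exactly $2\ext(A)$ schools change their enrollment, because the total enrollment is fixed.
In that case $\ext(A)\le\lfloor m/2\rfloor$.
Following \cite{SY}, we call $A$ \emph{amount-preserving} if $\dev(A)=0$, and we call $A'$ \emph{perfectly-swapped} with respect to $A$ if $s_1(A')=s_2(A)$ and $s_2(A')=s_1(A)$.

\begin{definition}\label{def:envy}
Let $\eps\ge0$ and $\{i_1,i_2\}=\{1,2\}$.
Group $i_1$ \emph{$\eps$-envies} group $i_2$ in $A$ if some allocation $A'$ satisfies
\begin{align}
\dev(A')&\le n\cdot\dev(A),\label{eq:dev}\\
u(i_1,A')&>u(i_1,A)+\eps,\label{eq:gain}\\
s_{i_1}(A')&\le s_{i_2}(A)\quad\text{(in every coordinate)}.\label{eq:subset}
\end{align}
The allocation $A$ is \emph{1-relaxed $\eps$-envy-free} if $\dev(A)\le1$ and neither group $\eps$-envies the other.
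\end{definition}

For $\eps=0$ this is \cite[Definition~1]{SY}, and we then omit $\eps$.
The number of extra seats turns out to be governed by the following parameter.

\begin{definition}\label{def:diss}
A sequence $(d_1,\dots,d_r)$ of reals is \emph{$\eps$-dissociated} if $|\sum_hz_hd_h|>\eps$ for every nonzero $z\in\{-1,0,1\}^r$.
For $S\subseteq\mathbb R$, let $D_\eps(S)$ be the supremum of the lengths of $\eps$-dissociated sequences with terms in $S-S=\{a-b\mid a,b\in S\}$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:envy}
Let $\eps\ge0$, let $S\subseteq\mathbb R$ contain two numbers more than $\eps$ apart, and let $m\ge1$.
Put $r\coloneqq\min\{\lfloor m/2\rfloor,D_\eps(S)\}$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Every two-group instance with $m$ schools and values in $S$ has a 1-relaxed $\eps$-envy-free allocation with at most $r$ extra seats.
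If $D_\eps(S)$ is finite, one can be found in time $3^{D_\eps(S)}$ times a polynomial in the input size.
\item There is such an instance, with common values, in which every 1-relaxed $\eps$-envy-free allocation has $r$ extra seats.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:values}
The following hold for two groups.
\begin{enumerate}[label=\upshape(\roman*)]
\item For values in $\{0,1,\dots,V\}$ with $V\ge1$, the worst-case number of extra seats needed for 1-relaxed envy-freeness is exactly $\min\{\lfloor m/2\rfloor,F(V)\}$.
An allocation within this bound can be found in time polynomial in $V$ and the input size.
For values in $\{1,\dots,10\}$, the number is $\min\{\lfloor m/2\rfloor,4\}$.
\item For values in $[0,1]$ and an integer $t\ge1$, $t$ extra seats suffice for 1-relaxed $\eps$-envy-freeness with $\eps=\sqrt{t+1}\cdot2^{-t}$.
If $m\ge2t+2$ and $\eps<2^{-t}$, they do not always suffice.
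\item If at most $q\ge2$ distinct values occur, then $q-1$ extra seats suffice for 1-relaxed envy-freeness.
If $m\ge2q-2$, this many may be necessary.
\end{enumerate}
\end{corollary}

Our second result concerns the difference between the two utilities.
Accessibility alone can force this difference to be large, so an assumption is needed.
We call an instance \emph{swappable} if there is a perfectly-swapped allocation with respect to $B$.
This implies $|N_1|=|N_2|$.

\begin{theorem}\label{thm:equal}
Consider swappable two-group instances with common values in $[0,1]$, and let $0\le\eps<1/2$.
\begin{enumerate}[label=\upshape(\alph*)]
\item One can find in polynomial time an allocation $A$ with $\dev(A)\le1$, $|u(1,A)-u(2,A)|\le\eps$, and $\ext(A)\le(1/2-\eps)m+11$.
A utility difference of at most $1/2$ can be achieved with at most one extra seat.
\item For every even $m\ge2$, there is such an instance in which every allocation $A$ with $|u(1,A)-u(2,A)|\le\eps$ has $\ext(A)\ge(1/2-\eps)m$.
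\end{enumerate}
\end{theorem}

\section{Proofs}

We prove Theorem~\ref{thm:envy}(a) in Sections~\ref{sec:easy} and~\ref{sec:main}, Theorem~\ref{thm:envy}(b) and Corollary~\ref{cor:values} in Section~\ref{sec:lower}, and Theorem~\ref{thm:equal} in Section~\ref{sec:equal}.

For $y\in\mathbb Z_{\ge0}^M$, let $f_i(y)$ be the largest utility of an assignment of $N_i$ to accessible schools with seat vector $y$.
If there is no such assignment, put $f_i(y)=-\infty$.
This is a bipartite weighted $b$-matching problem, so $f_i(y)$ and an optimal assignment can be computed in polynomial time \cite{Schrijver}.
In particular, we can test whether an instance is swappable.
We write $\chi_k$ and $\chi_Y$ for the characteristic vectors of a school $k$ and a set $Y$ of schools.

\subsection{Easy case: When the instance is not swappable}\label{sec:easy}

The next lemma is essentially contained in \cite{SY}.
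We include the proof to confirm that it does not need common values.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\upshape(\roman*)]
\item If $|N_1|\ne|N_2|$, then any amount-preserving allocation that is best for the smaller group is 1-relaxed envy-free.
\item If $|N_1|=|N_2|$ and $f_{i_1}(s_{i_2}(A))\le u(i_1,A)+\eps$, then $i_1$ does not $\eps$-envy $i_2$ in $A$.
\item If $|N_1|=|N_2|$, then an amount-preserving allocation that has no perfectly-swapped allocation is 1-relaxed envy-free.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A'$ satisfy \eqref{eq:dev}--\eqref{eq:subset} for the allocation $A$ in question.
Summing \eqref{eq:subset} gives $|N_{i_1}|\le|N_{i_2}|$.
By \eqref{eq:dev}, if $A$ is amount-preserving, then so is $A'$.
In (i), these two facts contradict \eqref{eq:gain}.

If $|N_1|=|N_2|$, then \eqref{eq:subset} is an equality.
Hence $u(i_1,A')\le f_{i_1}(s_{i_2}(A))$, which proves (ii).
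If moreover $A$ is amount-preserving, then $s_{i_2}(A')=c-s_{i_2}(A)=s_{i_1}(A)$, so $A'$ is perfectly-swapped.
This proves (iii). \qed
\end{proof}

The allocation in (i) is found by weighted $b$-matching.
Thus, by (i) and by (iii) applied to $B$, an instance that is not swappable is solved in polynomial time without extra seats.

\subsection{Main case: When the instance is swappable}\label{sec:main}

Let $B'$ be perfectly-swapped with respect to $B$.
A \emph{double assignment} for group $i$ selects two accessible schools, possibly equal, for each student of $N_i$, so that each school $k$ is selected $c_k$ times in total.
We regard it as a multigraph on $M$ whose edges are the students of $N_i$.
School $k$ has degree $c_k$, where loops count twice.
An orientation of this multigraph defines an assignment of $N_i$, in which each student goes to the head of their edge.
Selecting $B(j)$ and $B'(j)$ for each student $j$ shows that both groups have a double assignment.

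Let $H_2$ be any double assignment for group 2.
Let $H_1$ be a double assignment for group 1 that maximizes the total value of the $2|N_1|$ selections, and let $W$ be this maximum.
Finding $H_1$ is again a weighted $b$-matching problem.

We use the following standard consequence of Euler's theorem.
The edges of a multigraph can be partitioned, in polynomial time, into closed trails and open trails such that the ends of the open trails form a perfect matching of the odd-degree vertices.
Suppose that each trail is oriented in one of its two directions.
Then in-degree minus out-degree is $1$ at the last vertex of each open trail, $-1$ at its first vertex, and $0$ at all even-degree vertices.
We call such an orientation \emph{balanced}.

Let $\Modd$ be the set of schools of odd capacity, and let $\Pi_i$ be the perfect matching of $\Modd$ obtained from $H_i$ in this way.
A \emph{transversal} of $\Pi_i$ is a subset of $\Modd$ containing exactly one school of each pair.
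Orienting each open trail toward its selected end shows the following, where the floor is taken in every coordinate:
\begin{equation}\label{eq:transversal}
\begin{gathered}
\text{for every transversal $Y$ of $\Pi_i$,}\\
\text{some orientation of $H_i$ has seat vector $\lfloor c/2\rfloor+\chi_Y$.}
\end{gathered}
\end{equation}

For $j\in N_1$, let $k_j^+$ and $k_j^-$ be the two schools of $j$ in $H_1$, and put $d_j\coloneqq v_{j,k_j^+}-v_{j,k_j^-}\in S-S$.
We identify an orientation of $H_1$ with a vector $\sigma\in\{-1,1\}^{N_1}$, which sends $j$ to $k_j^+$ if $\sigma_j=1$ and to $k_j^-$ otherwise.
Its seat vector $y(\sigma)$ and its utility $U(\sigma)$ satisfy
\begin{equation}\label{eq:linear}
y(\sigma)+y(-\sigma)=c,\qquad U(\sigma)=\frac W2+\frac12\sum_{j\in N_1}\sigma_jd_j.
\end{equation}
The choice of $H_1$ ensures that group 1 cannot gain by rearranging its students within these seats.

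\begin{lemma}\label{lem:opt}
Every orientation $\sigma$ of $H_1$ satisfies $f_1(y(\sigma))=U(\sigma)$.
\end{lemma}

\begin{proof}
Clearly $f_1(y(\sigma))\ge U(\sigma)$.
Any assignment of $N_1$ with seat vector $y(\sigma)$, together with the assignment $-\sigma$, forms a double assignment.
Hence $f_1(y(\sigma))+U(-\sigma)\le W=U(\sigma)+U(-\sigma)$. \qed
\end{proof}

Call an orientation $\tau$ of $H_1$ \emph{available} if group 2 can occupy its seats, that is, if $f_2(y(\tau))>-\infty$.
For any $\sigma$ and any available $\tau$, let $A[\sigma,\tau]$ be the allocation that assigns group 1 according to $\sigma$ and assigns group 2 optimally to the seats $y(\tau)$.
Since $c=\sum_{j\in N_1}(\chi_{k_j^+}+\chi_{k_j^-})$, the enrollments under $A[\sigma,\tau]$ differ from the capacities by
\begin{equation}\label{eq:load}
y(\sigma)+y(\tau)-c=\sum_{j\colon\sigma_j=\tau_j}\sigma_j\bigl(\chi_{k_j^+}-\chi_{k_j^-}\bigr).
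\end{equation}

We would like group 1 to propose two orientations of almost equal utility, and group 2 to choose between their seat vectors.
The obstacle is that the proposed orientations need not be available.
The next lemma shows that meeting this obstacle already solves the problem.

\begin{lemma}\label{lem:boundary}
Given an unavailable orientation of $H_1$, one can compute in polynomial time a 1-relaxed envy-free allocation with at most one extra seat.
\end{lemma}

\begin{proof}
The union of $\Pi_1$ and $\Pi_2$ consists of disjoint even cycles, where a common pair counts as a cycle of length two.
Taking every second school on each cycle gives a common transversal of $\Pi_1$ and $\Pi_2$.
By \eqref{eq:transversal}, this yields an available orientation of $H_1$.
Transform it into the given unavailable orientation by changing one coordinate at a time.
Along the way, we find an available $\sigma$ and an unavailable $\sigma'$ that differ in exactly one coordinate.

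Suppose first that $-\sigma$ is unavailable or that $-\sigma'$ is available.
Then we have an unavailable $\rho\in\{-\sigma,\sigma'\}$ such that $-\rho$ is available.
The allocation $A[\rho,-\rho]$ is amount-preserving.
It has no perfectly-swapped allocation, since that would give group 2 the seat vector $y(\rho)$.
By Lemma~\ref{lem:basic}(iii), it is 1-relaxed envy-free.

Otherwise, $\sigma$ and $-\sigma$ are available, while $\sigma'$ and $-\sigma'$ are not.
Consider the two allocations
\[
A[\sigma',-\sigma]\qquad\text{and}\qquad A[-\sigma',\sigma].
\]
For each of them, the sum in \eqref{eq:load} has a single term, so the deviation and the number of extra seats are at most one.
In each of them, group 2 cannot occupy the seats of group 1, so it has no envy by Lemma~\ref{lem:basic}(ii).
Finally,
\[
\bigl(U(\sigma')-U(-\sigma)\bigr)+\bigl(U(-\sigma')-U(\sigma)\bigr)=W-W=0,
\]
so one of the two differences is nonnegative.
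In the corresponding allocation, group 1 has no envy either, by Lemmas~\ref{lem:opt} and~\ref{lem:basic}(ii). \qed
\end{proof}

The proposal of group 1 comes from the following elementary fact.

\begin{lemma}\label{lem:signs}
For any reals $d_1,\dots,d_p$ and any $\eps\ge0$, there is $z\in\{-1,0,1\}^p$ such that $|\sum_jz_jd_j|\le\eps$ and the subsequence $(d_j\colon z_j=0)$ is $\eps$-dissociated.
If every $\eps$-dissociated subsequence has length at most $D$, then $z$ can be found in time $3^D$ times a polynomial.
\end{lemma}

\begin{proof}
Process the indices in order.
We maintain a set $Z$ of processed indices whose terms are $\eps$-dissociated, and signs $z_j=\pm1$ for the other processed indices, whose signed sum $T$ satisfies $|T|\le\eps$.
Initially $Z=\emptyset$ and $T=0$.

Add the next index to $Z$.
If the terms in $Z$ are no longer $\eps$-dissociated, find by enumeration a nonzero $z'\in\{-1,0,1\}^Z$ such that $T'\coloneqq\sum_{j\in Z}z'_jd_j$ has $|T'|\le\eps$.
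After negating $z'$ if necessary, $TT'\le0$, and so $|T+T'|\le\eps$.
Set $z_j=z'_j$ on the support of $z'$, and remove this support from $Z$.
The support contains the new index, so the remaining terms are $\eps$-dissociated again.

At the end, set $z_j=0$ on $Z$.
Each enumeration involves at most $3^{D+1}$ vectors. \qed
\end{proof}

\begin{algorithm}[t]
\caption{Cut and choose for a swappable instance}\label{alg:main}
\begin{algorithmic}
\State \textbf{Step 1 (Initialization):} Compute $H_1$ and $(d_j)_{j\in N_1}$. Obtain $z$ from Lemma~\ref{lem:signs}, and let $Z=\{j\in N_1\mid z_j=0\}$.
\State \textbf{Step 2 (Cut):} Find a balanced orientation $\zeta$ of the subgraph of $H_1$ with edge set $Z$. Set $\sigma_j=\tau_j=\zeta_j$ for $j\in Z$, and set $\sigma_j=z_j$, $\tau_j=-z_j$ for $j\notin Z$.
\State \textbf{Step 3 (Test):} If $\sigma$ or $\tau$ is unavailable, return the allocation of Lemma~\ref{lem:boundary}.
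\State \textbf{Step 4 (Choose):} Exchange $\sigma$ and $\tau$ if necessary so that $f_2(y(\tau))\ge f_2(y(\sigma))$. Return $A[\sigma,\tau]$.
\end{algorithmic}
\end{algorithm}

These steps are put together in Algorithm~\ref{alg:main}.
Apart from the use of Lemma~\ref{lem:signs}, it runs in polynomial time.
Since $\dev(A)\le1$ implies $\ext(A)\le\lfloor m/2\rfloor$, the next lemma finishes the proof of Theorem~\ref{thm:envy}(a).

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:main} returns a 1-relaxed $\eps$-envy-free allocation with at most $D_\eps(S)$ extra seats.
\end{lemma}

\begin{proof}
The assumption on $S$ gives $D_\eps(S)\ge1$, so the claim holds if the algorithm stops in Step 3.
Suppose that it returns $A=A[\sigma,\tau]$ in Step 4.

By \eqref{eq:load}, the change in the enrollment of a school is its in-degree minus its out-degree under $\zeta$.
Hence $\dev(A)\le1$ and $\ext(A)\le|Z|$.
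As $(d_j)_{j\in Z}$ is $\eps$-dissociated, $|Z|\le D_\eps(S)$.

For group 2, we have $f_2(s_1(A))=f_2(y(\sigma))\le f_2(y(\tau))=u(2,A)$.
For group 1, Lemma~\ref{lem:opt} and \eqref{eq:linear} give
\[
f_1(s_2(A))-u(1,A)=U(\tau)-U(\sigma)\le\Bigl|\sum_{j\in N_1}z_jd_j\Bigr|\le\eps.
\]
By Lemma~\ref{lem:basic}(ii), neither group $\eps$-envies the other. \qed
\end{proof}

\subsection{Lower bound and consequences}\label{sec:lower}

\begin{proof}[of Theorem~\ref{thm:envy}(b)]
Take an $\eps$-dissociated sequence $(a_h-b_h)_{h=1}^r$ with $a_h,b_h\in S$.
For each $h$, create two schools with common values $a_h$ and $b_h$, and two students, one from each group, who can attend exactly these two schools.
The initial allocation puts one of these students in each school.
For each of the remaining $m-2r$ schools, choose any value in $S$ and create two students, one from each group, who can attend only that school.

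Let $A$ be any allocation.
If the two students of pair $h$ attend the same school, put $z_h=0$.
Otherwise, put $z_h=1$ if the student of group 1 attends the school of value $a_h$, and $z_h=-1$ if not.
Then $u(1,A)-u(2,A)=\sum_hz_h(a_h-b_h)$, and $\ext(A)$ is the number of zeros of $z$.

Exchanging the two students of every pair gives a perfectly-swapped allocation $A'$ with $\dev(A')=\dev(A)$, in which the two utilities are interchanged.
If $z\ne0$, the utilities differ by more than $\eps$, so $A'$ shows that one group $\eps$-envies the other.
Thus every 1-relaxed $\eps$-envy-free allocation has $z=0$, and hence $r$ extra seats. \qed
\end{proof}

For the corollary, we recall the second-moment bound of Erd\H{o}s and Moser (see \cite{DFX}).
Suppose that the $2^r$ subset sums of $d_1,\dots,d_r$ are pairwise at least $\delta$ apart.
This holds with $\delta=\eps$ for an $\eps$-dissociated sequence, and with $\delta=1$ for a $0$-dissociated sequence of integers.
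A uniformly random subset sum has variance $\frac14\sum_hd_h^2$.
This is at least the variance $\delta^2(4^r-1)/12$ of $2^r$ equally spaced points with spacing $\delta$.
Therefore
\begin{equation}\label{eq:moment}
\sum_{h=1}^rd_h^2\ge\delta^2\cdot\frac{4^r-1}3.
\end{equation}

\begin{proof}[of Corollary~\ref{cor:values}]
(i) Changing the signs of terms does not affect whether a sequence is $0$-dissociated, and the terms of such a sequence have distinct nonzero absolute values.
Hence $D_0(\{0,\dots,V\})=F(V)$.
As $F(V)=O(\log(V+1))$, the factor $3^{F(V)}$ is polynomial in $V$.
Next, $D_0(\{1,\dots,10\})=F(9)$.
The set $\{1,2,4,8\}$ gives $F(9)\ge4$.
By \eqref{eq:moment}, five elements would need a sum of squares of at least $341$, whereas $5^2+\dots+9^2=255$.

(ii) Let $\eps=\sqrt{t+1}\cdot2^{-t}$, which is less than $1$.
By \eqref{eq:moment}, an $\eps$-dissociated sequence of length $t+1$ in $[-1,1]$ would give $t+1\ge\eps^2(4^{t+1}-1)/3>\eps^24^t=t+1$.
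So $D_\eps([0,1])\le t$.
On the other hand, $(1,2^{-1},\dots,2^{-t})$ is $\eps$-dissociated for every $\eps<2^{-t}$.

(iii) Let $|S|=q$, and regard a difference $a-b$ as an edge joining $a,b\in S$.
Any $q$ such edges contain a cycle, possibly a loop or two parallel edges.
Along this cycle, a signed sum of the differences vanishes.
Hence $D_0(S)\le q-1$, and equality holds for $S=\{0\}\cup\{2^h\mid0\le h\le q-2\}$. \qed
\end{proof}

\subsection{Equalizing the utilities}\label{sec:equal}

We now prove Theorem~\ref{thm:equal}.
The instance is swappable and has common values $v_k\in[0,1]$.
We first turn the problem into one about alternating sums.

A \emph{cycle system} $\mathcal C$ is a family of disjoint, cyclically ordered sets of schools, each of even size.
Its \emph{size} is the total number of its schools.
A \emph{pattern} on $\mathcal C$ gives each of these schools an entry $x_k\in\{-1,0,1\}$ so that, on each cycle, the nonzero entries are even in number and alternate in sign.
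We write $|x|$ for the number of nonzero entries, and put $\gap(x)\coloneqq\sum_kx_kv_k$.
The negative of a pattern is a pattern, and patterns on disjoint subfamilies can be combined.

Patterns can be described by signs on edges.
Let $(k_1,\dots,k_{2p})$ be a cycle, with indices taken modulo $2p$.
Give its $h$-th edge $k_hk_{h+1}$ the weight $a_h\coloneqq(-1)^{h-1}(v_{k_h}-v_{k_{h+1}})\in[-1,1]$.
A \emph{signing} $\pi$ gives every edge a sign $\pi_h=\pm1$, and it defines $x$ by
\begin{equation}\label{eq:pattern}
x_{k_h}=(-1)^{h-1}\,\frac{\pi_{h-1}+\pi_h}2,\qquad\text{so that}\qquad\gap(x)=\frac12\sum_e\pi_ea_e,
\end{equation}
where the sum is over the edges of all cycles.

The zeros of $x$ are the schools at which $\pi$ changes sign.
If two consecutive nonzero entries are separated by $\ell$ zeros, their ratio is $(-1)^{\ell+1}(-1)^\ell=-1$.
Thus $x$ is a pattern.
Conversely, the zero set of a pattern has even size on each cycle, so some signing changes sign exactly there.
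After it is negated on some cycles, this signing defines the given pattern.

\begin{lemma}\label{lem:realize}
Let $x$ be a pattern on the cycle system formed by $\Pi_1$ and $\Pi_2$.
One can compute in polynomial time an allocation $A$ with $\dev(A)\le1$, $u(1,A)-u(2,A)=\gap(x)$, and $\ext(A)=(|\Modd|-|x|)/2$.
\end{lemma}

\begin{proof}
Index each cycle so that its odd edges belong to $\Pi_1$, and take a signing $\pi$ that defines $x$.
From the $h$-th edge, select $k_h$ if $\pi_h=1$ and $k_{h+1}$ otherwise.
This gives transversals $Y_1$ of $\Pi_1$ and $Y_2$ of $\Pi_2$, and $\chi_{Y_1}-\chi_{Y_2}=x$ by \eqref{eq:pattern}.
By \eqref{eq:transversal}, there is an allocation $A$ with $s_i(A)=\lfloor c/2\rfloor+\chi_{Y_i}$ for $i=1,2$.
Its utility difference is $\gap(x)$.

The enrollment increases by one on $Y_1\cap Y_2$, decreases by one on $\Modd\setminus(Y_1\cup Y_2)$, and is unchanged elsewhere.
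Thus $\dev(A)\le1$, and the schools whose enrollment changes are exactly the zeros of $x$. \qed
\end{proof}

It remains to find a pattern with a small gap and many nonzero entries.
We give two constructions and then combine them.
Assume $0<\eps<1/2$, and put $\mu\coloneqq\min\{2\eps,1-2\eps\}$.
The first construction keeps many entries but loses a constant factor in the gap.

\begin{lemma}\label{lem:coarse}
On a cycle system of size $L$, one can find in polynomial time
\begin{enumerate}[label=\upshape(\roman*)]
\item a pattern $x$ with $|\gap(x)|\le1/2$ and $|x|\ge L-2$;
\item a pattern $x$ with $|\gap(x)|\le12\eps$ and $|x|\ge(2\eps+\mu)L-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) List the edges cycle by cycle, each cycle in its cyclic order.
Start with all signs equal to $1$, and flip them one at a time in the listed order.
The gap moves from its initial value to the negative of that value in steps of at most $1$.
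So at some point it lies in $[-1/2,1/2]$.
At every point, the signing is constant on all cycles but at most one, where it changes sign twice.

(ii) If $\eps\ge1/8$, the pattern in (i) suffices, since $2\eps+\mu\le1$.
Otherwise $\mu=2\eps$, and $b\coloneqq\lfloor1/(4\eps)\rfloor\ge2$ satisfies $4\eps\le1/b\le6\eps$.

Take the pattern in (i), and on each cycle split its nonzero entries into consecutive pairs.
There are $p\ge L/2-1$ pairs, and each contributes a number in $[-1,1]$ to the gap.
Retaining any set of pairs, and setting all other entries to zero, gives a pattern.

Order the pairs so that all partial sums of the contributions lie in $[-1,1]$.
To do so, always take next a contribution whose product with the current sum is nonpositive.
If there is none, the remaining partial sums move monotonically to the total, which lies in $[-1/2,1/2]$.

Divide $[-1,1]$ into $b$ intervals of length $2/b\le12\eps$.
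There are $p+1\ge L/2$ partial sums, including the empty one, so some interval contains at least $L/(2b)$ of them.
Retain the pairs between the first and the last of these partial sums.
The resulting pattern has $|\gap(x)|\le12\eps$ and $|x|\ge L/b-2\ge4\eps L-2$. \qed
\end{proof}

The second construction achieves the desired gap, but it may lose one entry on each cycle.
We measure this loss by
\[
\lambda(\mathcal C)\coloneqq\sum_{C\in\mathcal C}\min\{1,\mu|C|\}.
\]
We use the Hobby--Rice theorem \cite{HR} for two functions: if $\varphi_1$ and $\varphi_2$ are integrable on a bounded interval, then some step function $\psi$ with values $\pm1$ and at most two sign changes satisfies $\int\psi\varphi_1=\int\psi\varphi_2=0$.

\begin{lemma}\label{lem:window}
On a cycle system $\mathcal C$ of size $L$, one can find in polynomial time a pattern $x$ with $|\gap(x)|\le\eps$ and $|x|\ge2\eps L-\lambda(\mathcal C)-4$.
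\end{lemma}

\begin{proof}
We first keep only schools whose values are close modulo $1$.
Choose $\theta\in(0,1]$ uniformly at random, and keep school $k$ if the fractional part of $v_k-\theta$ is less than $2\eps$.
Each school is kept with probability $2\eps$.
If the number $n_C$ of schools kept on a cycle $C$ is odd, discard one of them.
Since $|C|$ is even, this discards at most $\min\{1,n_C,|C|-n_C\}$ schools, which is at most $\min\{1,\mu|C|\}$ in expectation.

Fix a $\theta$ for which at least $2\eps L-\lambda(\mathcal C)$ schools remain.
With the inherited cyclic orders, they form a cycle system $\mathcal C'$.
A pattern on $\mathcal C'$ extends by zeros to a pattern on $\mathcal C$.
So it suffices to find a pattern on $\mathcal C'$ with $|\gap(x)|\le\eps$ and at most four zeros, and we may assume that $\mathcal C'$ is nonempty.

From now on, edges and their weights $a_e$ refer to $\mathcal C'$.
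Call an edge \emph{short} if $\lfloor v_k-\theta\rfloor\in\{-1,0\}$ is the same at both ends, and \emph{long} otherwise.
Every cycle has an even number of long edges.
Moreover,
\begin{equation}\label{eq:length}
|a_e|\le2\eps\ \text{ if $e$ is short},\qquad1-2\eps\le|a_e|\le1\ \text{ if $e$ is long}.
\end{equation}
Put $\beta_e=\sgn a_e\in\{-1,1\}$ for long edges and $\beta_e=0$ for short edges.

List the edges cycle by cycle, and represent them by consecutive unit intervals.
Apply the Hobby--Rice theorem to the two step functions with values $a_e$ and $\beta_e$.
Let $\xi_e\in[-1,1]$ be the average of the resulting $\psi$ over the interval of $e$.
Then
\begin{equation}\label{eq:HR}
\sum_e\xi_ea_e=0,\qquad\sum_e\xi_e\beta_e=0.
\end{equation}

At most two edges are \emph{fractional}, meaning that $|\xi_e|<1$.
Let $\pi$ be obtained from $\xi$ by rounding the fractional entries to $\pm1$ in any way.
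Then $\pi$ samples $\psi$ at one point of each interval, so it has at most two sign changes along the list.
Closing up the cycles at most doubles this number, so the pattern of $\pi$ has at most four zeros.
By \eqref{eq:pattern}, it remains to choose the rounding so that $|\sum_e\pi_ea_e|\le2\eps$.
There are three cases.
\begin{itemize}
\item \emph{No long edge is fractional.}
By \eqref{eq:HR}, the largest value of $\sum_e\pi_ea_e$ over all roundings is nonnegative, and the smallest is nonpositive.
By \eqref{eq:length}, changing the rounding of one edge changes the sum by at most $4\eps$.
Hence some rounding gives a sum in $[-2\eps,2\eps]$.
\item \emph{Exactly one long edge $e$ is fractional.}
The other long edges are odd in number, so $\xi_e\beta_e$ is an odd integer by \eqref{eq:HR}.
This contradicts $|\xi_e|<1$.
\item \emph{Two long edges $e$ and $e'$ are fractional.}
By \eqref{eq:HR}, $\xi_e\beta_e+\xi_{e'}\beta_{e'}$ is an even integer, and so it is $0$.
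Put $\alpha=\xi_e\beta_e$.
The two edges contribute $\alpha(|a_e|-|a_{e'}|)$ to the first sum in \eqref{eq:HR}.
Choose $\alpha'\in\{-1,1\}$ with $|\alpha'-\alpha|\le1$, and set $\pi_e=\alpha'\beta_e$ and $\pi_{e'}=-\alpha'\beta_{e'}$.
By \eqref{eq:length}, this changes that sum by at most $2\eps$.
\end{itemize}

For the running time, note that only $O(L)$ different sets of schools arise as $\theta$ varies.
There are only $O(L^2)$ signings with at most two sign changes along the list.
We can try all of them. \qed
\end{proof}

When there are many cycles, the gaps produced by the first construction can be cancelled against each other.
The second construction is then needed only on a part with bounded loss.

\begin{lemma}\label{lem:combine}
On a cycle system of size $L$, one can find in polynomial time a pattern $x$ with $|\gap(x)|\le\eps$ and $|x|\ge2\eps L-21$.
\end{lemma}

\begin{proof}
Scan the cycles and collect them into blocks, closing a block as soon as its size is at least $2/\mu$.
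This gives blocks $\mathcal C_1,\dots,\mathcal C_p$ of sizes $L_h\ge2/\mu$, and a possibly empty remainder $\mathcal C_0$ of size less than $2/\mu$.
Thus $\lambda(\mathcal C_0)<2$.
A block without its last cycle has size less than $2/\mu$, so $\lambda(\mathcal C_h)<3$ for $h\ge1$.

For $h\ge1$, Lemma~\ref{lem:coarse}(ii) gives a pattern $x^h$ on $\mathcal C_h$ with $|\gap(x^h)|\le12\eps$ and $|x^h|\ge2\eps L_h$.
An $\eps$-dissociated subsequence of these gaps has length at most five.
Indeed, for six terms, \eqref{eq:moment} would give $6\cdot144\eps^2\ge1365\eps^2$, which is false.
So Lemma~\ref{lem:signs} gives, in polynomial time, a vector $z\in\{-1,0,1\}^p$ with at most five zeros such that $x'\coloneqq\sum_hz_hx^h$ has $|\gap(x')|\le\eps$.

Let $\mathcal C^*$ be the union of $\mathcal C_0$ and the blocks with $z_h=0$, and let $L^*$ be its size.
Then $|x'|\ge2\eps(L-L^*)$ and $\lambda(\mathcal C^*)<2+5\cdot3=17$.
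Lemma~\ref{lem:window} gives a pattern $x''$ on $\mathcal C^*$ with $|\gap(x'')|\le\eps$ and $|x''|\ge2\eps L^*-21$.
Negate $x''$ if necessary so that $\gap(x')\gap(x'')\le0$.
Then $x=x'+x''$ is as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equal}]
(a) For $0<\eps<1/2$, apply Lemma~\ref{lem:combine} with $L=|\Modd|\le m$, and then Lemma~\ref{lem:realize}.
The number of extra seats is at most
\[
\frac{L-2\eps L+21}2\le\Bigl(\frac12-\eps\Bigr)m+11.
\]
For $\eps=0$, use the zero pattern instead.
For a difference of at most $1/2$, use Lemma~\ref{lem:coarse}(i).

(b) Let $N=M=\{1,\dots,m\}$ and $v_k=(k-1)/(m-1)$.
Student $j$ can attend schools $j$ and $j+1$ (modulo $m$), and belongs to group 1 exactly when $j$ is odd.
Let $B(j)=j$.
The allocation $j\mapsto j+1$ is perfectly-swapped, so the instance is swappable.

The students are the edges of the cycle $(1,\dots,m)$.
Given any allocation $A$, put $\pi_j=1$ if $A(j)=j$ and $\pi_j=-1$ otherwise.
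As in Lemma~\ref{lem:realize}, $x=s_1(A)-s_2(A)$ is the pattern of $\pi$, and $|x|=m-2\ext(A)$.
Split the nonzero entries of $x$ into consecutive pairs in increasing order of $k$.
The signs alternate and the values increase.
So all pairs contribute to the gap with the same sign, each by at least $1/(m-1)$.
Hence
\[
|u(1,A)-u(2,A)|\ge\frac{m/2-\ext(A)}{m-1}.
\]
If the left-hand side is at most $\eps$, then $\ext(A)\ge m/2-\eps(m-1)\ge(1/2-\eps)m$. \qed
\end{proof}

\begin{remark}
The last instance separates the two goals.
Equal utilities require $m/2$ extra seats, and this is the number that the algorithm of \cite{SY} uses on it.
For $m\ge4$, however, an orientation of $H_1$ that sends student 1 to school 2 and student 3 to school 3 is unavailable, because student 2 is the only member of group 2 who can attend either school.
By Lemma~\ref{lem:boundary}, one extra seat suffices for 1-relaxed envy-freeness.
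\end{remark}

\section{Conclusion and Future Work}

We have determined the worst-case number of extra seats needed for 1-relaxed $\eps$-envy-freeness between two groups, for every $\eps$ smaller than the range of the values.
Apart from the bound $\lfloor m/2\rfloor$, it depends only on $\eps$ and the set of possible values, and it is the same for individual and common values.
For swappable instances with common values in $[0,1]$, we have also determined, up to an additive constant, the worst-case number of seats needed to bring the two utilities within $\eps$.
For fixed $\eps<1/2$, that number is linear in $m$.

Several questions remain.
\begin{itemize}
\item Lemma~\ref{lem:boundary} relies on condition \eqref{eq:subset}: a group can envy only seats that it could occupy.
Theorem~\ref{thm:equal} shows that the answer changes when utilities are compared directly.
It would be interesting to study intermediate notions, for example one in which a few students are exempt from \eqref{eq:subset}.
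\item Algorithm~\ref{alg:main} is only pseudo-polynomial for integer values, and it need not minimize the number of extra seats on a given instance.
We do not know the best guarantee achievable in polynomial time when the values are written in binary.
\item We have not tried to optimize the constant $11$ in Theorem~\ref{thm:equal}, and the exact trade-off for equalizing the utilities is open.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AB}
Adamczewski, T., Bloom, T.F.: FrontierMath Erd\H{o}s. arXiv:2609.25050 (2026)

\bibitem{BRS}
Barman, S., Rammohan, S., Sethia, A.: Exact maximin share fairness via adjusted supply. arXiv:2502.03789 (2025)

\bibitem{Bentert}
Bentert, M., Bredereck, R., Deltl, E., Jain, P., Kellerhals, L.: How to resolve envy by adding goods. arXiv:2508.08682 (2025)

\bibitem{CMV}
Cembrano, J., Moraga, A., Verdugo, V.: Near-feasible fair allocations in two-sided markets. arXiv:2506.01178 (2025)

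\bibitem{DFX}
Dubroff, Q., Fox, J., Xu, M.W.: A note on the Erd\H{o}s distinct subset sums problem. SIAM J. Discrete Math. \textbf{35}(1), 322--324 (2021)

\bibitem{Erdos}
Erd\H{o}s, P.: Problems and results in additive number theory. In: Colloque sur la Th\'eorie des Nombres, Bruxelles, 1955, pp. 127--137 (1956)

\bibitem{HR}
Hobby, C.R., Rice, J.R.: A moment problem in $L_1$ approximation. Proc. Amer. Math. Soc. \textbf{16}(4), 665--670 (1965)

\bibitem{PRT}
Procaccia, A.D., Robinson, I., Tucker-Foltz, J.: School redistricting: Wiping unfairness off the map. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA) (2024)

\bibitem{SMNS}
Santhini, K.A., Munagala, K., Nasre, M., Sankar, G.S.: Group fairness and multi-criteria optimization in school assignment. arXiv:2403.15623 (2024)

\bibitem{Schrijver}
Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

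\bibitem{SY}
Shibatani, D., Yamaguchi, Y.: Envy-free school redistricting between two groups. arXiv:2603.19701 (2026)

\end{thebibliography}

\end{document}
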